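# The loop ordering problem and backbone reconstruction from sparse distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a path with some additional edges, we want to cover the path by a sequence of cycles so that each cycle contains few path edges that were not covered before. This variant of the interval ordering problem serves the same application: reconstructing a protein backbone of $m$ atoms from distances.

We prove that a generic backbone can be reconstructed in polynomial time, with high probability, from its short range distances and a random sample, at any fixed positive rate, of its distances below a cutoff. We assume that the atoms do not overlap, that every set of $s\le m/2$ atoms has $\Omega(s^\gamma)$ contacts with the others for some fixed $\gamma>0$, and that the cutoff is a suitable constant multiple of the contact radius. The fold may have tunnels and cavities. If the atoms are slightly perturbed at random, then $O(\log m)$ digits of each distance suffice. On some such folds, at every fixed sampling rate below one, every ordering of the intervals takes time $2^{\Omega(m)}$. Finally, $A\ln s$ contacts give quasi-polynomial time when the constant $A$ is large, whereas for small $A$ the method can need stretched exponential time.

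## 1 Introduction

Consider a path on the nodes $1,\dots,m$. The edge between $t$ and $t+1$ is called *hinge* $t$. Let $H$ be a multigraph that arises from this path by adding further edges, called *welds*. A *loop* is the set of hinges on a cycle of $H$. The set of all hinges also counts as a loop. In a sequence of loops, the *exposed part* of a loop consists of its hinges that belong to no earlier loop.

**Definition 1. The Loop Ordering Problem:** Given $H$, find a sequence $L_1,\dots,L_n$ of loops that covers all hinges and minimizes
$$\max_k\ \Big|L_k\setminus\bigcup_{j<k}L_j\Big| .$$
The optimal value is denoted by $\beta(H)$.

The loop of a cycle with a single weld is an interval. If only such cycles are admitted, we obtain the bottleneck variant of the interval ordering problem of Dürr, Queyranne, Spieksma, Talla Nobibon and Woeginger [8]. Admitting all cycles can change the value drastically.

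**Example 1.** Let $m=2n$, and let a weld join $i$ and $n+i$ for $i=1,\dots,n$. Every interval has $n$ hinges, so every ordering of the intervals begins with an exposed part of size $n$. However, two consecutive welds yield the loop $\{i,n+i\}$. These loops cover every hinge except hinge $n$, and hence $\beta(H)\le 2$.

In backbone reconstruction every hinge carries an unknown bit, and an exposed part of size $\ell$ costs $2^\ell$ trials. The aim of [8] is to make reconstruction fast by choosing a good order. We address the question behind that aim: which molecules can be reconstructed in polynomial time?

Our main result is Theorem 3. It applies to every fold whose atoms do not overlap and in which every set of $s\le m/2$ atoms has $\Omega(s^\gamma)$ contacts with the others. Suppose that the short range distances are known, and that every other distance below a suitable constant cutoff is measured independently with a fixed probability $p>0$. Then $\beta(H)=O(\log m)$ with high probability, and a backbone in generic position can be reconstructed in polynomial time. The degree of the polynomial depends on $p$ and on the constants of the fold. Theorem 5 replaces exact distances by $O(\log m)$ digits when the atoms are randomly perturbed.

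Two negative results complement this. Intervals cannot replace loops: on some of these folds, with $p<1$, even the best interval ordering is exponential. Moreover, a logarithmic number of contacts is the threshold for loop ordering, in the sense that a large constant factor guarantees quasi-polynomial time and a small one does not.

Section 2 describes the application and earlier work. Section 3 contains the algorithmic results, Section 4 contains the negative results, and Section 5 lists open questions.

## 2 Motivation

Fix the dimension $K\ge2$. Molecules have $K=3$, and the exposition in [8] uses $K=2$. Points are *generic* if their coordinates are algebraically independent over $\mathbb Q$.

**Definition 2. The Backbone Reconstruction Problem:** There are unknown generic points $x_1,\dots,x_m\in\mathbb R^K$, called atoms. We are given $\|x_i-x_j\|$ for all *short range* pairs, that is, those with $|i-j|\le K$, and for some further *measured* pairs. List, up to isometry, all *realizations*, that is, all placements of the atoms with these distances.

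Except in Section 3.3, we count exact arithmetic operations, comparisons and square roots.

For $t\le m-K$, the short range distances determine the shape of the simplex $\sigma_t=\{t,\dots,t+K\}$. For $t<m-K$, the simplices $\sigma_t$ and $\sigma_{t+1}$ share the face $\{t+1,\dots,t+K\}$. Once one of them is placed, the other has two possible positions, which are mirror images in the hyperplane of that face. The *bit* of hinge $t$ tells whether atoms $t$ and $t+K+1$ lie on the same side of this hyperplane. The bits determine the placement up to isometry. For $i<j$, the distance between atoms $i$ and $j$ depends only on the bits of the hinges $i,\dots,j-K-1$. We say that the pair *covers* this interval of hinges.

Without genericity, this is the discretizable molecular distance geometry problem, which is NP-hard [12]. The Branch-and-Prune algorithm of [12] is nevertheless fast on proteins. Liberti et al. [13] show that it is polynomial for certain patterns of measured pairs, and they observe such patterns empirically. The algorithms of [8, 10] treat one measured pair at a time, and try all values of the still unknown bits in its interval. Pawlowski and Froese [14] answered a question of [8] by finding the cheapest order of the pairs in polynomial time. Souza, da Rocha and Lavor [15] improved their algorithm and refined the cost model. These results find the best order, but they do not say how expensive it is for a given molecule.

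For point sets without a backbone, the trilateration guarantees for random networks in [2] need degrees that grow with $m$, and divide-and-conquer methods such as [7] start from patches that can be embedded on their own. We know of no published polynomial bound that follows from the shape of the fold and holds at every sampling rate.

We now define the multigraph $H$ of an instance. Node $t$ stands for $\sigma_t$. The nodes $m-K,\dots,m$ all stand for the last simplex, and the hinges between them carry no bit. A weld joins nodes $s\neq t$ if all distances within $\sigma_s\cup\sigma_t$ are known.

A guess for the bits on a cycle of $H$ can be tested as follows. Place the simplex of one node of the cycle, and walk around the cycle. At a hinge, place the next simplex according to the guessed bit. At a weld, the distances to the $K+1$ vertices of the current simplex determine the position of the next one. The guess *closes* the cycle if the first simplex returns to its initial position. The bits of any realization close every cycle. Consistency checks of this kind are standard in computer vision [17], and shortening a loop by means of earlier contacts is the idea behind the effective contact order of Fiebig and Dill [9].

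**Lemma 1.** *The bits of $x$ are the only guess that closes a given cycle.*

**Proof:** Let $R_t$ be the reflection in the hyperplane through $x_{t+1},\dots,x_{t+K}$. Start with the first simplex at its position in $x$. At every step, the current simplex is the image of its position in $x$ under some isometry $T$. A weld or a correct bit leaves $T$ unchanged, and a wrong bit at hinge $t$ replaces $T$ by $TR_t$. Hence we finish with
$$T=R_{t_1}R_{t_2}\cdots R_{t_j},\tag{1}$$
where $t_1,\dots,t_j$ are the distinct hinges with wrong bits. The cycle closes if and only if $T$ is the identity.

Suppose that this happens with $j\ge1$, and let $t$ be the smallest of these hinges. No other reflection in (1) involves atom $t+1$. So the coefficients of $R_t$ lie in the field generated by the coordinates of the other atoms. Then $R_tx_{t+1}=x_{t+1}$ is a nontrivial linear equation for $x_{t+1}$ over that field, which contradicts genericity. □

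This justifies the following algorithm.

**Algorithm 1** (Smallest Exposed Loop)

1. Let $D$ be the set of all hinges.
2. While some cycle of $H$ meets $D$, choose one that contains the smallest positive number of hinges of $D$. Try all values of their bits, keep the guess that closes the cycle, and remove these hinges from $D$.
3. Try all values of the bits left in $D$. Output those bit strings whose placements satisfy all given distances.

It remains to say which instances come from molecules.

**Definition 3.** A *fold* is a sequence $z_1,\dots,z_m\in\mathbb R^K$ with $\|z_i-z_{i+1}\|\le1$ for all $i$. A *contact* is a pair $i\ne j$ with $\|z_i-z_j\|\le 1$. For a set $S$ of atoms, $b(S)$ is the number of contacts with exactly one atom in $S$. For $\delta,\gamma\in(0,1]$, the fold is *$(\delta,\gamma)$-thick* if

* $\|z_i-z_j\|\ge\delta$ for all $i\ne j$, and
* $b(S)\ge\delta|S|^\gamma$ whenever $|S|\le m/2$.

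In a *$p$-sample* with cutoff $\rho\ge2K+1$, every pair with $|i-j|>K$ and $\|z_i-z_j\|\le\rho$ is measured independently with probability $p$.

The fold only decides which pairs are measured, and the algorithm does not know it. The distances are those of a generic $x$, for instance $z$ itself or a small perturbation of it.

Thickness places no condition on the topology of the molecule. Any chain that fills a lattice cube in $\mathbb R^3$ is thick with $\gamma=2/3$, by the following consequence of a theorem of Bollobás and Leader [5]:
$$\text{if } S\subseteq\{1,\dots,N\}^3 \text{ and } |S|\le N^3/2,\ \text{ then at least } |S|^{2/3} \text{ grid edges leave } S.\tag{2}$$
A ring of width $m^\epsilon$, with $0<\epsilon<1/3$, is also thick; see (5) below.

## 3 Cases that are solvable in polynomial time

We first analyze Algorithm 1 on arbitrary instances. We then bound $\beta(H)$ for sampled folds, and finally we remove the need for exact distances.

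### 3.1 Instances with short necklaces

As in the bottleneck problem for intervals [8], the greedy rule is optimal.

**Lemma 2.** *We have*
$$\beta(H)=\max_{D\neq\emptyset}\ \min\{|L\cap D| : L \text{ is a loop that meets } D\},$$
*where $D$ ranges over sets of hinges. Algorithm 1 attains this value.*

**Proof:** Fix $D$. In any sequence, the first loop $L$ that meets $D$ has all of $L\cap D$ exposed. This gives the lower bound. Conversely, each iteration of step 2, and also step 3, uses a loop that attains the inner minimum for the current set $D$. □

**Theorem 1.** *Algorithm 1 solves the backbone reconstruction problem in time $2^{\beta(H)}m^{O(1)}$.*

**Proof:** Correctness follows from Lemma 1, and the number of trials is bounded by Lemma 2. To choose a cycle in step 2, give length one to the hinges in $D$ and length zero to all other edges. For each hinge in $D$, compute a shortest path between its ends that avoids this hinge. □

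A *necklace* is a set of hinges such that every loop contains all of them or none of them. Up to a logarithmic factor, necklaces are the only obstruction.

**Theorem 2.** *If the largest necklace has $s$ hinges, then $s\le\beta(H)\le 2s(\log_2m+1)$. In particular, backbone reconstruction takes polynomial time whenever $H$ is 3-edge-connected.*

**Proof:** The lower bound follows from Lemma 2. Let $D$ attain the maximum in that lemma, and obtain $Q$ from $H$ by contracting all edges outside $D$. Every cycle of $Q$ lifts to a cycle of $H$ with the same hinges of $D$. So $\beta(H)$ is at most $|D|$ and at most the girth of $Q$.

If $Q$ is a tree, then no cycle of $H$ meets $D$, and $D$ is a necklace. Otherwise, contract the bridges of $Q$ and suppress its vertices of degree two. Each resulting edge represents a necklace, because a cycle of $H$ has even degrees in every contraction. The resulting multigraph is a single closed edge or has minimum degree at least three. In both cases it has a cycle with at most $2\log_2m+2$ edges.

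Finally, two hinges of a necklace are both bridges or form an edge cut. So $s=1$ if $H$ is 3-edge-connected. □

### 3.2 Thick folds

In a $p$-sample with $p<1$ of a thick fold, some stretches of $\Omega(\log m)$ consecutive atoms typically occur in no measured pair. Hence Theorem 2 cannot give a bound better than $O(\log^2m)$, and we need a finer argument. The setting resembles the sprinkling model of Benjamini and Tassion [4], but we need a sequence of short cycles and not just connectivity.

Throughout this subsection we consider a $p$-sample of a fold, and put
$$q=p^{(K+1)^2},\qquad \kappa=\frac{q}{2(4K+1)^2}.$$
We identify atom $i$ with node $i$. For a set $P$ of atoms, let $d(P)$ be the number of hinges with exactly one end in $P$. Consecutive atoms are in contact, so $d(P)\le b(P)$. We call $P$ *sealed* if no contact leaving $P$ is a weld.

**Lemma 3.** *Given disjoint sets $P_1,\dots,P_v$, the probability that all of them are sealed is at most $\exp(-\kappa\sum_i b(P_i))$.*

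**Proof:** Let $ij$ be a contact. All pairs between $\sigma_i$ and $\sigma_j$ have distance at most $2K+1$ in the fold. There are at most $(K+1)^2$ of them, so $ij$ is a weld with probability at least $q$.

Two contacts depend on a common pair only if their ends can be matched so that matched indices differ by at most $2K$. At least $\frac12\sum_i b(P_i)$ contacts leave the given sets. Among these we can therefore greedily choose a fraction $(4K+1)^{-2}$ that are welds independently. □

Let $w\ge2$ and $g\ge8$ be integers. A *$(w,g)$-family* is a family $\mathcal F$ of disjoint sets of atoms with the following properties.

(i) Every $P\in\mathcal F$ is connected by contacts and satisfies $w<|P|\le m/2$.

(ii) The family is connected, where two sets are adjacent if a hinge joins them.

(iii) The number $d=\sum_{P\in\mathcal F}d(P)$ satisfies $d\ge g/2$ and
$$\sum_{P\in\mathcal F:\ d(P)\ge3}d(P)\ln(d(P)-1)\ \le\ \frac{8d\ln m}{g}.$$

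These properties depend on the fold but not on the sample. The last inequality says that the family branches very little. It will come from the irregular Moore bound of Alon, Hoory and Linial [1], for which we repeat the entropy proof of Babu and Radhakrishnan [3].

**Lemma 4.** *If $\beta(H)>(4w+1)g$, then some $(w,g)$-family consists of sealed sets.*

**Proof:** Put $k=(4w+1)g$. By Lemma 2, there is a set $D$ of more than $k$ hinges such that every cycle of $H$ meeting $D$ contains more than $k$ of them.

Consider the graph formed by the hinges outside $D$ and the welds that are contacts. Call its components *blocks*. Blocks are sealed and connected by contacts. Both properties are preserved when we merge two blocks that are joined by a hinge.

Let $Q$ be the multigraph whose vertices are the blocks and whose edges are the hinges in $D$. Its cycles lift to cycles of $H$, so its girth exceeds $k$. The backbone is an Euler trail of $Q$. Thus $Q$ is connected, and it either contains a cycle or is a path with more than $k$ edges. In both cases it has more than $k$ vertices.

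*Making the blocks large.* Choose a maximal set of vertices of $Q$ at pairwise distances greater than $2w$. Assign every vertex to the nearest chosen vertex, breaking ties by a fixed order. Each resulting cell is spanned by a tree of radius at most $2w$. It contains the ball of radius $w$ around its center, and hence more than $w$ vertices.

Contract these trees, merging the corresponding blocks, and call the result $Q'$. Every block now has more than $w$ atoms. A cycle of length $\ell$ in $Q'$ lifts to a cycle of length at most $(4w+1)\ell$ in $Q$, so the girth of $Q'$ exceeds $g$.

**Case 1: $Q$ is a path.** Every cell has at most $4w+1$ vertices, so $Q'$ is a path with more than $g$ vertices. Delete a block with the most atoms, and let $\mathcal F$ be the longer remaining side. It has at least $g/2$ blocks, each with $1\le d(P)\le2$. Properties (i)–(iii) follow.

**Case 2: $Q$ contains a cycle.** Then so does $Q'$. Contract all bridges of $Q'$, which leaves its cycles unchanged. Let $P_0$ be a block with the most atoms, and let $\mathcal F$ be a component that remains after deleting $P_0$. Properties (i) and (ii) hold.

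Let $Q''$ be the subgraph induced by $\mathcal F\cup\{P_0\}$, and let $e$ be its number of edges. As there are no bridges, $Q''$ has minimum degree at least two. Its girth exceeds $g$, and each of its edges has an end in $\mathcal F$. Therefore $g<e\le d$.

Take a random walk with $\ell=\lfloor g/2\rfloor$ edges in $Q''$. It starts with a uniformly chosen directed edge, and always continues along a uniformly chosen edge other than the one just used. Every directed edge of this walk is uniformly distributed. Hence the entropy of the walk is at least
$$\ln(2e)+\frac{\ell-1}{2e}\sum_{P\in\mathcal F}d(P)\ln(d(P)-1).$$
Since the girth exceeds $2\ell$, the walk is determined by its two end vertices. The number of vertices is at most $\min(2e,m)$, so the entropy is at most $\ln(2e)+\ln m$. Now (iii) follows from $\ell-1\ge g/4$ and $e\le d$. □

The next lemma is a union bound over all families. For a family $\mathcal F$, write $b(\mathcal F)=\sum_{P\in\mathcal F}b(P)$.

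**Lemma 5.** *Suppose that the sets satisfying* (i) *have positive weights $\omega(P)$ such that*
$$\sum_{P\ni u}2^{d(P)}\omega(P)\le1\quad\text{for every atom }u,\tag{3}$$
$$\sum_{P\in\mathcal F}\ln\frac1{\omega(P)}\le\frac{\kappa}{2}\,b(\mathcal F)\quad\text{for every $(w,g)$-family }\mathcal F.\tag{4}$$
*Then $\beta(H)>(4w+1)g$ holds with probability at most $m\,e^{-\kappa g/4}$.*

**Proof:** Define a *structure rooted at $u$* recursively. It consists of a set $P\ni u$ satisfying (i) and, for each hinge leaving $P$, either nothing or a structure rooted at the outer end of that hinge. Its weight is the product of the weights of its sets.

By induction on the depth, the structures of bounded depth rooted at $u$ have total weight at most $\sum_{P\ni u}\omega(P)(1+1)^{d(P)}\le1$. By (ii), every family is the collection of sets of some structure. Consequently
$$\sum_{\mathcal F}\prod_{P\in\mathcal F}\omega(P)\le m.$$

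By (iii) we have $b(\mathcal F)\ge d\ge g/2$. Lemma 3 and (4) show that all sets of $\mathcal F$ are sealed with probability at most
$$e^{-\kappa b(\mathcal F)}\le e^{-\kappa g/4}\prod_{P\in\mathcal F}\omega(P).$$
Sum over $\mathcal F$ and apply Lemma 4. □

**Theorem 3.** *Fix $K$, $\delta$ and $\gamma$. For a $p$-sample of any $(\delta,\gamma)$-thick fold, the following statements hold with probability at least $1-1/m$.*

*(a) $\beta(H)=O(q^{-1-3/\gamma}\log m)$. Hence, for every fixed $p>0$, Algorithm 1 lists all realizations in polynomial time.*

*(b) Every realization agrees with $x$, up to an isometry, on all but the first and last $O((q^{-1}\log m)^{1/\gamma})$ atoms.*

**Proof:** Choose $w=O(q^{-3/\gamma})$ so that every $n>w$ satisfies
$$n\ge(3/\delta)^K,\qquad n^{\gamma/2}\ge3,\qquad 4(K+4)\ln n\le\kappa\delta\,n^{\gamma/2}.$$
Put
$$g=\Big\lceil\frac{128(K+4)\ln m}{\gamma\kappa}\Big\rceil,\qquad \omega(P)=|P|^{-(K+4)d(P)}.$$

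We first verify (3). A set $P\ni u$ is determined by the hinges that leave it. Suppose that $P$ is connected and has $n>w$ atoms. Then every hinge $t$ leaving $P$ satisfies $\|z_t-z_u\|\le n$. By comparing volumes, at most $(1+2n/\delta)^K\le n^{K+1}$ atoms are this close to $z_u$. So there are at most $n^{(K+1)j}$ such sets with $d(P)=j$, and the sum in (3) is at most
$$\sum_{n\ge2}\sum_{j\ge1}(2n^{-3})^j=\sum_{n\ge2}\frac{2}{n^3-2}<1.$$

Next we verify (4). Let $P\in\mathcal F$ have $n$ atoms. If $d(P)\le n^{\gamma/2}$, then thickness gives
$$\ln\frac1{\omega(P)}\le(K+4)\,n^{\gamma/2}\ln n\le\frac{\kappa}{4}\,\delta n^\gamma\le\frac\kappa4\, b(P).$$
Otherwise $d(P)\ge3$, and
$$\ln n\le\frac2\gamma\ln d(P)\le\frac4\gamma\ln(d(P)-1).$$
We sum over $\mathcal F$, using (iii) for the sets of the second kind. Since $d\le b(\mathcal F)$, this yields
$$\sum_{P\in\mathcal F}\ln\frac1{\omega(P)}\le\frac\kappa4\, b(\mathcal F)+\frac{32(K+4)\ln m}{\gamma g}\,d\le\frac\kappa2\, b(\mathcal F).$$
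By Lemma 5, we have $\beta(H)\le(4w+1)g$ except with probability $m^{-2}$. Together with Theorem 1 this proves (a).

For (b), note that hinge $t$ lies on a cycle unless $\{1,\dots,t\}$ is sealed. By Lemma 3, this set is sealed with probability at most $\exp(-\kappa\delta\min(t,m-t)^\gamma)$. That is at most $m^{-3}$ when $\min(t,m-t)\ge(3\ln m/(\kappa\delta))^{1/\gamma}$. So, except with probability $m^{-2}$, all these hinges lie on cycles. By Lemma 1, their bits are the same in all realizations. □

A much weaker assumption on the contacts still gives quasi-polynomial time. Here the atoms need not even be separated.

**Theorem 4.** *Let $w\ge2$, and suppose that a fold satisfies $b(S)\ge(20/\kappa)\ln|S|$ whenever $w<|S|\le m/2$. Then a $p$-sample has $\beta(H)=O(wq^{-1}\log^2m)$ with probability at least $1-1/m$. For fixed $w$ and $p$, Algorithm 1 then takes time $m^{O(\log m)}$.*

**Proof:** We may assume $m\ge4$. Put $g=\lceil96\kappa^{-1}\ln^2m\rceil$. Let $\omega(P)=|P|^{-5}$ if $d(P)\le2$, and let $\omega(P)=m^{-2d(P)}$ otherwise.

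A set with $d(P)\le2$ is an interval of atoms or the complement of one. At most $2n$ such sets of size $n$ contain a given atom. For $j\ge3$, at most $m^j$ sets with $d(P)=j$ contain it. So the sum in (3) is at most
$$\sum_{n\ge3}8n^{-4}+\sum_{j\ge3}(2/m)^j<1.$$

In (4), the sets with $d(P)\le2$ contribute at most $\kappa b(\mathcal F)/4$, by the assumption. By (iii), the others contribute at most
$$2\ln m\cdot\frac{8d\ln m}{g\ln2}\le\frac\kappa4\, b(\mathcal F).$$
Now apply Lemma 5 and Theorem 1. □

### 3.3 Distances of limited precision

With rounded data, wrong guesses must fail by a visible margin. We show this for randomly perturbed atoms, in the spirit of smoothed analysis [16]. We use the following estimate [6]. If $F$ is a nonzero polynomial of degree at most $r$ on $[0,1]^n$, then the set where $|F|\le\epsilon\max|F|$ has volume at most $C_{n,r}\,\epsilon^{1/r}$.

**Theorem 5.** *Fix the set of measured pairs, and write $\beta=\beta(H)$. Let the atoms be independent random points of $[0,1]^K$ with densities bounded by a known $\phi\ge m$. With probability at least $1-1/m$, the bit strings of all realizations can be computed from $O(\beta+\log\phi)$ binary digits of each squared distance, using $2^\beta(m\log\phi)^{O(1)}$ bit operations.*

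**Proof:** The atoms are generic with probability one. Put $M=2^\beta\phi$. Call a random quantity *visible* if, for every constant $c$, there is a constant $C$ such that the quantity is at least $M^{-C}$ with probability at least $1-M^{-c}$. All constants will depend only on $c$ and $K$.

The cycles chosen by Algorithm 1 depend only on $H$. Step 2 tests at most $m2^\beta$ guesses, and step 3 makes at most $m^22^\beta$ comparisons with measured distances. We show that every test that fails in exact arithmetic fails by a visible margin.

*Simplices.* The signed volume of a simplex is a fixed nonzero polynomial in its vertices. By the estimate above, the volume of each $\sigma_t$ is visible.

*Products of reflections.* For an isometry $T$, put $|T|=\max_{u\in[0,1]^K}\|Tu-u\|$. We claim that every nonempty product (1) over distinct hinges satisfies
$$\Pr(|T|\le\epsilon)=O(m\phi\epsilon).$$
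Let $t$ be the smallest hinge in the product, and write $T=UR_tV$. Condition on all atoms except $x_{t+1}$. This fixes $U$ and $V$.

All mirrors meet the unit cube, so $V^{-1}$ maps the cube to points of norm $O(m)$. If $|T|\le\epsilon$, then the affine map $u\mapsto Tu-u$ has size $O(m\epsilon)$ on these points. Hence $R_t$ agrees on the cube with the fixed map $U^{-1}V^{-1}$, up to an error $O(m\epsilon)$.

Now take two positions $\xi,\xi'$ of $x_{t+1}$ for which $|T|\le\epsilon$, with reflections $R,R'$. Then
$$\|R\xi'-\xi'\|=\|R\xi'-R'\xi'\|=O(m\epsilon).$$
So all such positions lie in one slab of width $O(m\epsilon)$ around the mirror of $R$. This proves the claim, and $|T|$ is visible.

*Tests in step 2.* A wrong guess displaces the first simplex by a product $T$ of the form (1). The barycentric coordinates of the points of the cube with respect to this simplex are bounded by a constant divided by its volume. Hence the largest displacement of a vertex is visible.

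*Tests in step 3.* Suppose that a measured pair $i<j$ covers a hinge with a wrong bit. The error in its squared distance is
$$\|x_i-Tx_j\|^2-\|x_i-x_j\|^2,$$
where $T$ is the product of the reflections at the wrong hinges that the pair covers. These reflections involve neither $x_i$ nor $x_j$. Given the other atoms, the error is thus a polynomial of degree at most two in $(x_i,x_j)$. Setting $x_i=x_j$ shows that its maximum on the cube is at least $|T|^2$. Its absolute value is therefore visible. If the pair covers no wrong bit, the error is zero.

*Rounding.* By a union bound, with probability at least $1-1/m$ all volumes and all these margins are at least $M^{-C}$, for one constant $C$. Give each simplex a standard position, computed from its edge lengths. Crossing a hinge or a weld is an isometry between standard positions. It is computed by a bounded number of arithmetic operations and square roots, in which all divisors and radicands are at least $M^{-O(1)}$.

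A test multiplies at most $m$ such isometries, and the partial products have entries of size $O(m)$. So input and rounding errors of size $\eta=M^{-C'}$ cause an error of at most $M^{O(1)}\eta$. For a large enough constant $C'$, comparing with the threshold $M^{-C}/2$ decides every test correctly. □

**Remark.** Take a thick fold and a fixed $p>0$. Move each atom uniformly within a cube of side $m^{-O(1)}$, independently of the other atoms and of the sample. After scaling, $\phi=m^{O(1)}$. By Theorems 3 and 5, with probability at least $1-2/m$ the reconstruction needs $O(\log m)$ digits per distance and polynomially many bit operations.

## 4 Negative results

In this section $K=3$, and $p\in(0,1)$ and $\rho\ge7$ are fixed. We first show that Theorem 3 has no counterpart for intervals, even for a chain that fills a cube. We use a theorem of Karaganis [11]: the vertices of a connected graph can be listed, starting from any vertex, so that consecutive vertices are at graph distance at most three.

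**Theorem 6.** *There are arbitrarily long $(1/3,2/3)$-thick folds for which a $p$-sample has the following property with probability $1-o(1)$. In every ordering of the intervals of the measured pairs, some interval has an exposed part of size $\Omega(m)$.*

**Proof:** We construct the fold on $\mathbb Z^3$ with steps of length at most three, and then scale it by $1/3$. Put $h=\lfloor3\rho\rfloor+1$. Before scaling, the atoms of a measured pair are at distance less than $h$.

The atoms occupy all sites of the cube
$$[-hn,\,hn+1]\times[1,\,2hn+2]^2 .$$
So $m=\Theta(n^3)$, and thickness follows from (2). The *left half* consists of the sites with first coordinate at most $0$. The map $u_1\mapsto1-u_1$ exchanges it with the *right half*.

Consider the $4n^3$ points of $h\mathbb Z^3$ in the cube with $u_1\le-h$. Traverse them by a path along edges of $h\mathbb Z^3$ that sweeps back and forth in the first coordinate direction, starting at $u_1=-h$. There is an even number of sweeps, so the path also ends at $u_1=-h$. Extend both ends straight to $u_1=0$. Let $A$ be the resulting sequence of $\Theta(m)$ sites of $\mathbb Z^3$. It has two properties.

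* Two atoms of $A$ at distance less than $h$ lie on equal or consecutive edges of $h\mathbb Z^3$. So their indices differ by at most $2h$.
* Only the first $h$ and the last $h$ atoms of $A$ are at distance less than $h$ from the right half.

The rest of the left half is connected in the grid. Indeed, the sites with at most one coordinate divisible by $h$ avoid $A$ and form a connected set, and every other unused site reaches this set in at most two steps through unused sites. By [11] we can list the rest of the left half as a sequence $Y$ with steps of length at most three, starting next to the first site of $A$.

Let $B$ and $X$ be the mirror images of $A$ and $Y$, both in reverse order. The backbone is the concatenation $X,A,B,Y$. Thus $X$ and $B$ fill the right half, while $A$ and $Y$ fill the left half.

Call hinge $t$ *deep* if the atoms $t-h,\dots,t+4+h$ all lie in $A$ or all lie in $B$. Call a pair *local* if both its atoms lie in $A$ or both lie in $B$. We claim that a measured nonlocal pair $i<j$ that covers a deep hinge covers all deep hinges of $A$ or all deep hinges of $B$. By symmetry, assume that it covers a deep hinge of $A$. There are three cases.

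* If $i\in X$, then $j$ is among the last $h$ atoms of $A$ or comes after $A$. The pair covers all deep hinges of $A$.
* If $i\in A$ and $j\in B$, then $i$ is among the first $h$ atoms of $A$. Again the pair covers all deep hinges of $A$.
* If $i\in A$ and $j\in Y$, then the pair covers all deep hinges of $B$.

Let $D$ be the set of deep hinges that no measured local pair covers. A deep hinge belongs to $D$ with probability at least $(1-p)^{4h^2}$, and these events are independent for hinges more than $2h$ apart. So with probability $1-o(1)$, the set $D$ has $\Omega(m)$ hinges in each of $A$ and $B$. Also with probability $1-o(1)$, one of the $\Omega(n^2)$ contacts between $X$ and $Y$ is measured, so that some interval meets $D$.

In any ordering, the first interval that meets $D$ belongs to a nonlocal pair. By the claim it contains $\Omega(m)$ hinges of $D$, and all of them are exposed. □

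On these instances the brute force algorithm of [8] ranges over $2^{\Omega(m)}$ guesses in every order, while Algorithm 1 is polynomial by Theorem 3.

Our second result shows that the logarithmic assumption in Theorem 4 is best possible for loop ordering, up to the constant factor.

**Theorem 7.** *There are a constant $a>0$ and arbitrarily long folds, with $b(S)\ge a\ln|S|$ whenever $1\le|S|\le m/2$, for which a $p$-sample has $\beta(H)\ge\sqrt m$ with probability $1-o(1)$.*

**Proof:** Let $h\ge4$, and let $N\ge7h$ be a multiple of $h$. We build a ring of $N$ square slices with $m=Nh^2$ atoms. For $l\in\mathbb Z_N$ and $u,v\in\{1,\dots,h\}$, place an atom at angle $2\pi l/N$, radius $(N/(2\pi)+u)/2$ and height $v/2$. Neighbors in the grid $\mathbb Z_N\times\{1,\dots,h\}^2$ are in contact, and all distances are at least $1/4$. The backbone follows grid edges and fills the slices one after the other.

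We claim that
$$b(S)\ge\min\big(|S|^{2/3},\,h^2/3\big)\qquad\text{whenever }|S|\le m/2.\tag{5}$$
Cut the ring into cubes of $h$ consecutive slices. If $S$ fills at most half of every cube, then (2) and subadditivity give $b(S)\ge|S|^{2/3}$. Otherwise one cube is more than half full and another is not. Sliding a cube along the ring, one slice at a time, we find one that is between a quarter and three quarters full. There (2) gives at least $h^2/3$ contacts.

Now take $N=h\lceil e^{Ch^2}\rceil$ for a large constant $C$, and let $h\to\infty$. Then $\ln m=O(h^2)$, so (5) gives the required constant $a$.

Every atom has $O(1)$ other atoms within the cutoff, and they lie $O(1)$ slices away around the ring. Say that a pair within the cutoff *wraps* if it joins one of the first $O(1)$ slices to one of the last $O(1)$ slices. Choose $\Omega(N)$ hinges in the middle half of the backbone, so far apart that no non-wrapping pair within the cutoff covers two of them. Each is covered by $O(h^2)$ such pairs. For large $C$, none of these is measured with probability $(1-p)^{O(h^2)}\ge N^{-1/3}$, independently for the chosen hinges. So with probability $1-o(1)$, a set $D$ of at least $\sqrt m$ chosen hinges is covered by no measured non-wrapping pair.

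Let $t\in D$, and consider a weld between nodes $s\le t<s'$. Then the pair formed by atom $s$ and the last atom of $\sigma_{s'}$ is measured and covers $t$, so it wraps. Hence the same welds cross the cut after node $t$ for all $t\in D$. A cycle crosses each cut an even number of times, so it contains all hinges of $D$ or none. Thus $D$ is a necklace, and Theorem 2 applies. □

## 5 Conclusion

Ordering loops instead of intervals gives a polynomial-time algorithm for generic backbones on all thick folds, with high probability and at every fixed sampling rate. Interval orderings can be exponential on the same instances.

Several questions remain. The degree of our polynomial is large for small $p$, because apart from its final check the algorithm uses only completely measured welds. Using single distances might lower the degree, and might allow a cutoff equal to the contact radius. We do not know whether a polylogarithmic lower bound on $b(S)$ already gives polynomial time, which would nearly close the gap between Theorems 3 and 7. Finally, Theorem 5 tolerates only inverse polynomial errors, and the constant errors of actual measurements are outside its scope.

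## References

[1] N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics* 18:53–57, 2002.

[2] J. Aspnes, T. Eren, D.K. Goldenberg, A.S. Morse, W. Whiteley, Y.R. Yang, B.D.O. Anderson, P.N. Belhumeur. A theory of network localization. *IEEE Transactions on Mobile Computing* 5:1663–1678, 2006.

[3] S.A. Babu, J. Radhakrishnan. An entropy based proof of the Moore bound for irregular graphs. arXiv:1011.1058, 2010.

[4] I. Benjamini, V. Tassion. Homogenization via sprinkling. arXiv:1505.06069, 2015.

[5] B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica* 11:299–314, 1991.

[6] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8:233–248, 2001.

[7] M. Cucuringu, A. Singer, D. Cowburn. Eigenvector synchronization, graph rigidity and the molecule problem. *Information and Inference* 1:21–67, 2012.

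[8] C. Dürr, M. Queyranne, F.C.R. Spieksma, F. Talla Nobibon, G.J. Woeginger. The interval ordering problem. *Discrete Applied Mathematics* 160:1094–1103, 2012.

[9] K.M. Fiebig, K.A. Dill. Protein core assembly processes. *Journal of Chemical Physics* 98:3475–3487, 1993.

[10] D.S. Gonçalves, C. Lavor, L. Liberti, M. Souza. A new algorithm for the $^K$DMDGP subclass of distance geometry problems with exact distances. *Algorithmica* 83:2400–2426, 2021.

[11] J.J. Karaganis. On the cube of a graph. *Canadian Mathematical Bulletin* 11:295–296, 1968.

[12] C. Lavor, L. Liberti, N. Maculan, A. Mucherino. The discretizable molecular distance geometry problem. *Computational Optimization and Applications* 52:115–146, 2012.

[13] L. Liberti, C. Lavor, B. Masson, A. Mucherino. Polynomial cases of the discretizable molecular distance geometry problem. arXiv:1103.1264, 2011.

[14] S. Pawlowski, V. Froese. Computational complexity of the interval ordering problem. *Discrete Mathematics and Theoretical Computer Science* 29(2), 2027. arXiv:2604.24237.

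[15] M. Souza, W. da Rocha, C. Lavor. Optimal ordering of distance constraints in the discretizable molecular distance geometry problem. arXiv:2612.33423, 2026.

[16] D.A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51:385–463, 2004.

[17] C. Zach, M. Klopschitz, M. Pollefeys. Disambiguating visual relations using loop constraints. *Proceedings of CVPR*, 2010.
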